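# RISE: ARBITRAGE-FREE STEIN SHRINKAGE BY REWEIGHTING MONTE CARLO PATHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo (MC) prices computed on shared paths are expectations under one probability measure, so they satisfy every static no-arbitrage inequality. Shrinking them toward a neural prediction, as the NISE estimator does, can lower their risk but gives up this guarantee. We ask how much of the Stein effect can be obtained by changing only the probabilities of the simulated paths. For Gaussian payoffs, an explicit reweighting strictly dominates MC for every prediction as soon as there are $J\ge3$ contracts and $N\ge2$ paths. When $N/J$ converges, we find its exact limiting risk and show that it is minimax among all reweightings. The full Stein gain survives precisely when $N/J$ reaches an explicit threshold in $(1,2]$, which increases with the accuracy of the prediction. Under finite variance alone, and to leading order in $J/N$, reweighting adds at most $(J+1)/\sqrt2$ to the Mahalanobis risk of any estimator. For signed weights the sharp bound is $J/e$, attained by digital options.

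## 1 Introduction

Pricing $J$ contracts on the same $N$ paths makes the prices mutually consistent. A portfolio whose payoff is nonnegative on every path receives a nonnegative price. This holds for all spreads, baskets and path-dependent claims at once, and nobody has to list the inequalities involved.

Anonymous (2027) introduced Neural-Informed Shrinkage Estimation (NISE), which moves the MC price vector toward a neural prediction by the positive-part James–Stein rule. Under Gaussianity, NISE has lower Mahalanobis risk than MC. However, it returns the prediction unchanged whenever the two are close, together with any arbitrage the prediction contains.

One remedy is to allow only averages of the simulated payoffs, with nonnegative weights summing to one. The weights then certify the prices. This constraint is severe, because the convex hull of the payoffs often misses the true price vector. For Gaussian payoffs it does so almost surely when $N\le J$, and with probability at least one half when $N\le2J$ (Wendel, 1962). The usual argument that projection cannot hurt is therefore unavailable.

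**How much of Stein's improvement lies inside the convex hull of the sample?** We answer this by studying the projection of NISE onto that hull, which we call *Reweighting-Induced Shrinkage Estimation (RISE)*. There are three **contributions**.

- *Strict Dominance with Two Paths.* For Gaussian payoffs, RISE dominates MC for every $N\ge2$, every $J\ge3$ and every prediction (Theorem 1). Neither condition can be weakened.
- *Exact Risk and a Phase Transition.* We determine the minimax risk of reweighting when $N$ is proportional to $J$, and show that RISE attains it without tuning (Theorem 2). The constraint is asymptotically free exactly above an explicit path budget.
- *Finite-Sample Bounds without Gaussianity.* We bound the cost of reweighting for every payoff law with finite variance (Theorem 3). For large $J$ and $N/J$, the worst-case cost is exactly a fraction $1/e$ of the MC risk for signed weights. For nonnegative weights we locate this fraction in $[1/e,1/\sqrt2]$ but do not determine it.

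## 2 Related Work

**Weighted Monte Carlo.** Avellaneda et al. (2001) reweight paths to match benchmark prices, and Glasserman & Yu (2005) analyze such estimators in large samples. Barratt et al. (2020) optimize over risk-neutral probabilities on a finite set of outcomes. These methods impose given prices as constraints, whereas our prediction may be arbitrarily wrong. Using all possible outcomes in place of the simulated ones can be intractable: optimal no-arbitrage bounds for several assets are NP-hard to compute (Bertsimas & Popescu, 2002).

**Stein shrinkage.** The Gaussian theory is due to Stein (1956; 1981), James & Stein (1961) and Baranchik (1970). Fathi et al. (2022) and Anonymous (2027) give non-Gaussian risk bounds. Kernel mean shrinkage (Muandet et al., 2013) changes the weights of sample points without requiring a probability vector. None of these estimators is confined to the hull of the data.

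**Random convex hulls.** Wendel (1962) computed the probability that a symmetric sample surrounds its center, and Gardner (1988) gave the limiting distance when it does not. The same obstruction limits empirical likelihood (Tsao, 2004). For general laws, Hayakawa et al. (2023) bound containment probabilities through Tukey depth. Appendix A compares these results with ours.

## 3 Problem Setup and Preliminaries

Let $Y^{(1)},\dots,Y^{(N)}\in\mathbb R^J$ be i.i.d. discounted payoff vectors with unknown mean $\theta$ and known positive definite covariance $\Sigma_Y$. The MC estimator $\hat\theta$ is their average, with covariance $\Sigma=\Sigma_Y/N$. We use the Mahalanobis loss
$$L_M(\delta,\theta)=(\delta-\theta)^\top\Sigma^{-1}(\delta-\theta),$$
under which MC has risk $J$.

**Shrinkage.** For a fixed prediction $\tilde\theta$ and $J\ge3$, the NISE estimator is
$$\hat\theta_{\rm NISE}=\tilde\theta+\Big(1-\frac{J-2}{W}\Big)_+(\hat\theta-\tilde\theta),\qquad W=L_M(\hat\theta,\tilde\theta).\tag{1}$$
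It equals $\tilde\theta$ when $W=0$. An independently trained prediction is handled by conditioning.

**Reweighting.** Let $\mathcal C$ and $\mathcal A$ be the convex and affine hulls of the payoff vectors. A *reweighting* is any estimator taking values in $\mathcal C$. Its weights may depend arbitrarily on the sample, on $\Sigma$ and on $\tilde\theta$.

By convex separation, $\delta\in\mathcal C$ if and only if, for all $c_0\in\mathbb R$ and $c\in\mathbb R^J$,
$$c_0+c^\top Y^{(n)}\ge0\ \text{ for every } n\quad\Longrightarrow\quad c_0+c^\top\delta\ge0.$$
This is the sense in which reweightings are arbitrage-free. Estimators with values in $\mathcal A$ use signed weights. They respect the law of one price on the simulated paths.

## 4 RISE: Reweighting-Induced Shrinkage Estimation

### 4.1 The reweighted estimator

Define
$$\hat\theta_{\rm RISE}=\operatorname*{arg\,min}_{\delta\in\mathcal C}L_M(\delta,\hat\theta_{\rm NISE}).\tag{2}$$

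> **Algorithm 1: RISE for a price vector**
> 1. Simulate $N$ shared paths and compute (1).
> 2. Minimize $L_M\big(\sum_nw_nY^{(n)},\hat\theta_{\rm NISE}\big)$ subject to $w_n\ge0$ and $\sum_nw_n=1$.
> 3. Return the prices $\sum_nw_nY^{(n)}$ and the certificate $w$.

Step 2 is a convex quadratic program. The prices are unique even when the weights are not.

### 4.2 Strict dominance under Gaussianity

**Theorem 1.** *Suppose the payoffs are Gaussian, $J\ge3$ and $N\ge2$. Then, for every $\theta$ and $\tilde\theta$,*
$$\mathbb E\,L_M(\hat\theta_{\rm RISE},\theta)-J\le-\frac{N-1}{2(\pi J+N)}\cdot\frac{(J-2)^2}{L_M(\tilde\theta,\theta)+2J-2}<0.$$
*Conversely, if $\theta\sim\mathcal N(\tilde\theta,r\Sigma)$ with $r\ge0$, every reweighting has average risk at least $J-\min(N-1,J)/(1+r)$.*

The proof is in Appendix B.2. The second factor in the bound is the guarantee that Anonymous (2027) proves for unconstrained NISE. By Jensen's inequality, the two halves of the theorem show that the average gain of RISE is optimal up to a universal constant, for all $N$, $J$ and $r$.

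The conditions are necessary. For $N=1$ the only reweighting is MC, and for $J\le2$ MC is admissible (Stein, 1956).

With two paths, RISE can move only along a line, and no uniform improvement is possible conditionally on that line. Dominance arises from averaging over its random direction, much as in the ancillarity paradox of Brown (1990).

### 4.3 Exact risk and the critical path budget

Let $g$ be standard normal with distribution function $\Phi$, and put
$$m_1(\kappa)=\mathbb E(g+\kappa)_+,\qquad m_2(\kappa)=\mathbb E(g+\kappa)_+^2.$$
Given $\alpha>0$ and $r\ge0$, set $\rho=r/(1+r)$. Let $\kappa$ be the unique solution of
$$m_2(\kappa)-\rho\,m_1(\kappa)^2=1/\alpha,\tag{3}$$
and define
$$R(\alpha,r)=\rho+\alpha\big(\kappa-\rho\,m_1(\kappa)\big)_+^2.\tag{4}$$

**Theorem 2.** *Suppose the payoffs are Gaussian, $J\to\infty$ and $N/J\to\alpha\in(0,\infty)$. Fix $r\ge0$.*

*(a) If $L_M(\tilde\theta,\theta)/J\to r$, then*
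$$J^{-1}\mathbb E\,L_M(\hat\theta_{\rm RISE},\theta)\to R(\alpha,r),\qquad J^{-1}\mathbb E\,L_M(\hat\theta_{\rm NISE},\theta)\to\rho.$$

*(b) With the infimum taken over all reweightings,*
$$\inf_\delta\ \sup_{\theta:\,L_M(\tilde\theta,\theta)\le rJ}J^{-1}\mathbb E\,L_M(\delta,\theta)\to R(\alpha,r),$$
*and RISE attains this limit for every $r$.*

*(c) $R(\alpha,r)=\rho$ if and only if*
$$\alpha\ge\alpha_c(r):=\frac1{\Phi(\kappa_r)},\qquad\text{where }\kappa_r\text{ solves }\ \kappa_r=r\,\mathbb E(g-\kappa_r)_+.\tag{5}$$
*The threshold decreases from $\alpha_c(0)=2$ to $1$ as $r\to\infty$.*

The proof is in Appendix B.3. The second term of (4) is the exact cost of the certificate, and it depends on two things.

- **(i) Prediction accuracy.** Here $r$ is the risk of the prediction relative to MC. A better prediction justifies a longer move away from $\hat\theta$, so more paths are needed to realize it.
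- **(ii) MC budget.** Two paths per contract suffice at every accuracy level. One path per contract never suffices for finite $r$.

### 4.4 Finite-sample guarantee without Gaussianity

For $\mathcal H\in\{\mathcal C,\mathcal A\}$, define the *floor*
$$F(\mathcal H)=\mathbb E\min_{\delta\in\mathcal H}L_M(\delta,\theta).$$
No estimator with values in $\mathcal H$ has smaller risk, even with a perfect prediction. Equal weights give $F(\mathcal A)\le F(\mathcal C)\le J$. Let $\Pi_{\mathcal H}$ denote Mahalanobis projection onto $\mathcal H$.

**Theorem 3.** *Let the payoffs have any law with finite positive definite covariance, and let $N\ge2$.*

*(a) Every estimator $\delta$ satisfies*
$$\mathbb E\,L_M(\Pi_{\mathcal H}\delta,\theta)\le\mathbb E\,L_M(\delta,\theta)+F(\mathcal H),$$
*with equality when $\delta\equiv\theta$.*

*(b) The floors satisfy*
$$F(\mathcal C)\le\frac{J+1}{\sqrt2}+\frac{9J^2}N,\qquad F(\mathcal A)\le J\Big(1-\frac1N\Big)^{N-1}+\frac{9J^2}N.$$

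*(c) Let $N>J\ge3$, and take $J$ digital options on disjoint events of probability $1/N$ each. Then*
$$F(\mathcal C)\ge F(\mathcal A)\ge J\Big(1-\frac1N\Big)^N,$$
*whereas NISE with $\tilde\theta=\theta$ has risk at most $14$.*

The proof is in Appendix B.4. Parts (a) and (b) turn any risk bound for NISE into one for RISE. Parts (b) and (c) show that the supremum of $F(\mathcal A)/J$ over payoff laws tends to $1/e$ as $N/J\to\infty$.

## 5 Examples

This section evaluates the formulas above. No simulations were run.

### 5.1 Gaussian payoffs

**Setup.** We solve (5) at several levels of prediction accuracy.

| Prediction risk ratio $r$ | 0 | 0.25 | 1 | 4 | 10 |
|---|---|---|---|---|---|
| NISE risk ratio $\rho$ | 0 | 0.20 | 0.50 | 0.80 | 0.91 |
| Critical paths per contract $\alpha_c$ | 2 | 1.87 | 1.64 | 1.36 | 1.21 |

**Result.** A prediction as accurate as MC lets NISE halve the risk. RISE does the same from about $1.64$ paths per contract onward. With one path per contract and a perfect prediction, (3) gives $\kappa\approx0.47$, so about $22\%$ of the MC risk remains.

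### 5.2 Digital options

**Setup.** We take the contracts of Theorem 3(c) with a perfect prediction, and let $J$ and $N/J$ grow.

**Result.** The risk ratio of NISE tends to zero, while every reweighting has limiting ratio at least $1/e$. Hence no fixed number of paths per contract makes the constraint free for all payoff laws.

## 6 Conclusion

Stein's phenomenon occurs inside the convex hull of a Gaussian sample as soon as the sample has two points. Projecting NISE onto the hull gives certified prices with the best asymptotic risk available to a reweighting, and nothing is lost above the threshold (5). For general payoffs, the worst-case cost of signed reweighting is a fraction $1/e$ of the MC risk.

All results assume known covariance. We conjecture that $1/e$ is also the worst-case constant for nonnegative weights.

## A Discussions on Relevant References

**Wendel (1962); Gardner (1988); Stojnic (2013).** At $r=0$, equation (3) is Gardner's perceptron capacity formula and $\alpha_c=2$ is Wendel's threshold. That endpoint is a known geometric fact. Theorem 2 solves the estimation problem at every accuracy level, where the point to be approached is unknown. Lemma 3 uses the Gaussian comparison method that Stojnic applied to Gardner's problem.

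**Pisier (1981); Hayakawa et al. (2023).** The bound $F(\mathcal C)\le J$ is Maurey's empirical method, recorded by Pisier. Depth-based bounds are much stronger when the mean has substantial Tukey depth, but finite variance gives no lower bound on that depth. We know of no earlier improvement of Maurey's constant that holds uniformly over isotropic laws. The exchangeability step in Lemma 5 is the standard sampling lemma; see Gärtner & Welzl (2001).

**Anonymous (2027).** We take the estimator (1), the whitening and the final Jensen step of Theorem 1 from this work. It does not consider a hull constraint.

## B Main Theoretical Results

**Notation.** Put $k=J-2$ and
$$\omega_n=\Sigma_Y^{-1/2}(Y^{(n)}-\theta),\quad\zeta=N^{-1/2}\sum_n\omega_n,\quad\mu=\Sigma^{-1/2}(\theta-\tilde\theta),\quad z=\zeta+\mu.$$
Let $h(x)=-\min(1,k/\|x\|^2)\,x$, with $h(0)=0$. This field is Lipschitz and satisfies $\|h\|\le\sqrt k$. Define
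$$\mathcal V=\Big\{v\in\mathbb R^N:\sum_nv_n=0,\ v_n\ge-1\Big\},\qquad K=\Big\{N^{-1/2}\sum_nv_n\omega_n:v\in\mathcal V\Big\}.$$
The set $K$ is compact and convex, contains $0$, and depends only on the residuals $Y^{(n)}-\hat\theta$. Write $\Pi_K$ for Euclidean projection onto it, and $e_1$ for the first basis vector. The *whitened error* of $\delta$ is $\Sigma^{-1/2}(\delta-\theta)$, whose squared norm is the loss.

### B.1 Supporting Lemmas

We use the convex Gaussian min-max theorem in the following form.

**Proposition 1** (Gordon, 1988; Thrampoulidis et al., 2015). *Let $G\in\mathbb R^{J\times N}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^J$ have independent standard normal entries. Let $v$ and $u$ range over compact convex sets, and let $\psi$ be continuous, convex in $v$ and concave in $u$. Set*
$$P=\min_v\max_u\{u^\top Gv+\psi(v,u)\},\qquad P'=\min_v\max_u\{\|v\|\,u^\top g'-\|u\|\,g^\top v+\psi(v,u)\}.$$
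*Then $\Pr(P<c)\le2\Pr(P'\le c)$ and $\Pr(P>c)\le2\Pr(P'\ge c)$ for every real $c$.*

**Lemma 1** (Whitened hull). *A vector lies in $\mathcal C$ exactly when its whitened error lies in $\zeta+K$. The whitened errors of NISE and RISE are $\zeta+h(z)$ and $\zeta+\Pi_Kh(z)$. For Gaussian payoffs, $K$ is independent of $\zeta$, has a rotation-invariant law, and almost surely spans a subspace of dimension $\min(N-1,J)$.*

*Proof.* The weights $w_n=(1+v_n)/N$ range over the simplex as $v$ ranges over $\mathcal V$. Their whitened error is $\zeta+N^{-1/2}\sum_nv_n\omega_n$. Whitening (1) gives $\zeta+h(z)$, whose projection onto $\zeta+K$ is $\zeta+\Pi_Kh(z)$. The remaining claims are the usual properties of the residuals of a standard Gaussian sample. □

**Lemma 2** (Mean projection). *Let the payoffs be Gaussian and $N\ge2$. Define $A(s)=\mathbb E\langle\Pi_K(se_1),e_1\rangle$ and $a(s)=A(s)/s$ for $s>0$. Then:*

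*(i) $\mathbb E\,\Pi_Kx=a(\|x\|)\,x$ and $\mathbb E\|\Pi_Kx\|^2\le a(\|x\|)\|x\|^2$ for $x\ne0$.*

*(ii) $A$ is Lipschitz, and $0\le A'(s)\le a(s)\le1$ almost everywhere.*

*(iii) $a(s)\ge a_0:=\dfrac{N-1}{2(\pi J+N)}$ for $0<s\le\sqrt J$.*

*Proof.* (i) The first claim follows from rotation invariance. Since $0\in K$, we have $\|\Pi_Kx\|^2\le\langle\Pi_Kx,x\rangle$, which gives the second.

(ii) Projection is monotone, nonexpansive and fixes $0$. Hence $A$ is nondecreasing and $1$-Lipschitz, with $A(0)=0$.

For fixed $K$, the function $q(s)=\operatorname{dist}(se_1,K)$ is convex and nonnegative, with $q(0)=0$. So $q(s)/s$ and the right derivative $q'(s)$ are both nonnegative and nondecreasing. Differentiating $q^2/2$ gives
$$1-\frac{\langle\Pi_K(se_1),e_1\rangle}s=\frac{q(s)}s\,q'(s).$$
Taking expectations shows that $a$ is nonincreasing, which means $A'\le a$.

(iii) Put $M=\lfloor N/2\rfloor$ and $b=2/\pi$. For $i\le M$ let $\xi_i=\pm(\omega_{2i-1}-\omega_{2i})/\sqrt2$, with the sign that makes the first coordinate nonnegative. The sum $S=\sum_i\xi_i$ satisfies
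$$\mathbb ES=M\sqrt b\,e_1,\qquad\mathbb E\|S\|^2\le M(J+bM).$$
Take $c=s\sqrt b/(J+bM)$. Then $c^2\le1/(4M)\le2/N$. The vector $cS$ corresponds to coefficients $v_n\in\{0,\pm c\sqrt{N/2}\}$ summing to zero, so $cS\in K$.

For $x=se_1$, the projection maximizes $2\langle y,x\rangle-\|y\|^2$ over $y\in K$. Therefore
$$2a(s)s^2\ge\mathbb E\big[2\langle cS,x\rangle-\|cS\|^2\big]\ge\frac{s^2bM}{J+bM}.$$
This gives $a(s)\ge M/(\pi J+2M)\ge a_0$. □

**Lemma 3** (Distance to the hull). *Equation (3) has a unique solution. In the setting of Theorem 2, put $s=(1+r)^{-1/2}$. If $x_J$ is independent of $K$ and $\|x_J\|/\sqrt J\to s$ in probability, then*
$$\operatorname{dist}(x_J,K)/\sqrt J\to\Delta(s):=\sqrt\alpha\,\big(\kappa-\rho\,m_1(\kappa)\big)_+\quad\text{in probability.}$$

*Proof.* Differentiation and Gaussian integration by parts give
$$m_1'=\Phi,\qquad m_2'=2m_1,\qquad\mathbb E[g(g+\kappa)_+]=\Phi,\qquad m_2=\kappa m_1+\Phi.\tag{6}$$
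The left side of (3) has derivative $2m_1(1-\rho\Phi)>0$. It tends to $0$ at $-\infty$, and it is at least $(1-\rho)m_1^2$, which is unbounded. So the solution exists and is unique.

From now on, evaluate all functions at this solution. With $\sigma^2=m_2-m_1^2$ and $s^2=1-\rho$, equation (3) reads
$$\sigma^2+s^2m_1^2=1/\alpha.\tag{7}$$

*Step 1: comparison.* By rotation invariance and the Lipschitz property of distance, we may take $x_J=s\sqrt J\,e_1$. If $G$ has columns $\omega_n$, then
$$\operatorname{dist}(x_J,K)=\min_{v\in\mathcal V}\max_{\|u\|\le1}u^\top(N^{-1/2}Gv-x_J).$$
Write $\langle\cdot,\cdot\rangle_N$ for the inner product on $\mathbb R^N$ divided by $N$, and $\|\cdot\|_N$ for its norm. Apply Proposition 1 on $N^{-1/2}\mathcal V$. Maximizing over $u$ gives $P'/\sqrt J=(\min_{v\in\mathcal V}T(v))_+$, where
$$T(v)=J^{-1/2}\big\|\,\|v\|_N\,g'-x_J\big\|-\sqrt{N/J}\,\langle g,v\rangle_N.$$
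The square of the first term is
$$\|v\|_N^2\,\|g'\|^2/J-2s\|v\|_N\,g_1'/\sqrt J+s^2.$$
So the first term lies within a factor $1\pm\varepsilon_J$ of $(s^2+\|v\|_N^2)^{1/2}$, uniformly in $v$, where $\varepsilon_J\to0$ in probability. It remains to show that $\min T\to\sqrt\alpha(\kappa-\rho m_1)$.

Let $p_n=(g_n+\kappa)_+$. Its empirical mean $\bar p$ and standard deviation $\hat\sigma$ converge to $m_1$ and $\sigma$. The empirical mean $\bar g$ of $g$ converges to $0$.

*Step 2: upper bound.* With probability tending to one, $v=p/\bar p-\mathbf 1$ is defined and belongs to $\mathcal V$. By (7), (6) and (3),
$$T(v)\to\frac1{\sqrt\alpha\,m_1}-\frac{\sqrt\alpha\,\Phi}{m_1}=\sqrt\alpha\,\frac{m_2-\rho m_1^2-\Phi}{m_1}=\sqrt\alpha(\kappa-\rho m_1).$$

*Step 3: lower bound.* For any $v\in\mathcal V$, the vector $\mathbf 1+v$ is nonnegative with mean one. Hence
$$\langle g,v\rangle_N\le\langle p,\mathbf 1+v\rangle_N-\kappa-\bar g\le\bar p-\kappa-\bar g+\hat\sigma\|v\|_N.$$
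For $B_1\ge B_2\ge0$, Cauchy–Schwarz gives $B_1\sqrt{s^2+t^2}-B_2t\ge s\sqrt{B_1^2-B_2^2}$. Since $\alpha\sigma^2<1$ by (7), with probability tending to one
$$\min T\ge s\sqrt{(1-\varepsilon_J)^2-(N/J)\hat\sigma^2}-\sqrt{N/J}\,(\bar p-\kappa-\bar g).$$
By (7), the right side converges to $\sqrt\alpha\,(s^2m_1-m_1+\kappa)=\sqrt\alpha(\kappa-\rho m_1)$. □

The next two lemmas do not assume Gaussianity. Lift the sample to $y_n=(1,\omega_n)\in\mathbb R^{J+1}$, and let $y$ be an independent copy. Then
$$\mathbb Ey=e_0:=(1,0,\dots,0),\qquad\mathbb E\,yy^\top=I.\tag{8}$$

**Lemma 4** (Random span). *For $N\ge2$,*
$$\mathbb E\operatorname{dist}^2\big(e_0,\operatorname{span}(y_1,\dots,y_N)\big)\le\frac JN\Big(1-\frac1N\Big)^{N-1}.$$

*Proof.* Let $P_j$ project onto the orthogonal complement of $y_1,\dots,y_j$. We track the squared distance $D_j=\|P_je_0\|^2$ together with the remaining dimension $n_j=\operatorname{tr}P_j$. Note that $0\le D_j\le n_j$.

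*Step 1: one more point.* Condition on the first $j$ points, suppose $D_j>0$, and put $f=P_je_0$. By (8),
$$\mathbb E\,f^\top y=\mathbb E(f^\top y)^2=D_j,\qquad\mathbb E\|P_jy\|^2=n_j.$$
When $P_jy\ne0$, adding $y$ lowers $n_j$ by one and lowers $D_j$ by $(f^\top y)^2/\|P_jy\|^2$. Otherwise nothing changes. With the convention $0/0=0$, two applications of Cauchy–Schwarz give
$$\mathbb E\frac{(f^\top y)^2}{\|P_jy\|^2}\ge\frac{D_j^2}{n_j},\qquad\Pr(P_jy\ne0)\ge\Pr(f^\top y\ne0)\ge D_j.$$
With $p=D_j/n_j$, the conditional expectations therefore satisfy
$$\mathbb ED_{j+1}\le(1-p)D_j,\qquad\mathbb En_{j+1}\le(1-p)n_j.\tag{9}$$

*Step 2: a potential.* For integers $\tau\ge0$ and $0\le D\le n$, define
$$\psi_\tau(p)=\max_{0\le q\le p}q(1-q)^\tau,\qquad U_\tau(D,n)=n\,\psi_\tau(D/n),\qquad U_\tau(0,0)=0.$$
The function $q(1-q)^\tau$ is increasing and concave up to its maximum at $1/(\tau+1)$. So $\psi_\tau$ is concave and nondecreasing on $[0,1]$, with $\psi_\tau(0)=0$. It follows that $U_\tau$ is concave, homogeneous of degree one, and nondecreasing in each argument.

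By Jensen's inequality and (9), for $\tau\ge1$,
$$\mathbb E\,U_{\tau-1}(D_{j+1},n_{j+1})\le(1-p)\,n_j\psi_{\tau-1}(p)\le U_\tau(D_j,n_j).$$
The last step uses $1-p\le1-q$ for $q\le p$. If $D_j=0$, both ends vanish.

Finally, $U_0(D,n)=D$, and $n_1=J$ because $y_1\ne0$. Iterating from $j=1$ gives $\mathbb ED_N\le J\psi_{N-1}(1)$, which is the claim. □

**Lemma 5** (Random cone). *For $N\ge1$,*
$$\mathbb E\operatorname{dist}^2\big(e_0,\operatorname{cone}(y_1,\dots,y_N)\big)\le\frac{J+1}{\sqrt2\,N}.$$

*Proof.* Put $n=J+1$, $c=1/\sqrt2$ and $Q=\|y\|^2$, so that $\mathbb EQ=n$. Let $E_j$ be the expected squared distance after $j$ points, with $E_0=1$. We prove $1/E_j\ge j/(cn)$ by induction on $j$, and may assume $E_j>0$.

Let $f$ be $e_0$ minus its projection onto the cone of the first $j-1$ points. Define $\chi(y)=\Pr(f^\top y>0\mid y)$.

*Step 1: few points help.* If $f^\top y_j>0$, then deleting $y_j$ from the first $j$ points strictly increases the distance. By Carathéodory's theorem for cones, at most $n$ of the $j$ points have this property. Exchangeability gives
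$$\mathbb E\chi\le n/j.\tag{10}$$

*Step 2: the case $\mathbb E[Q\chi]\le cn$.* Adding the best nonnegative multiple of $y$ lowers the squared distance by $(f^\top y)_+^2/Q$. Projection onto a cone gives $f^\top e_0=\|f\|^2$, so $\mathbb E(f^\top y)_+\ge E_{j-1}$. By Cauchy–Schwarz,
$$E_j\le E_{j-1}-\frac{E_{j-1}^2}{\mathbb E[Q\chi]}\le E_{j-1}-\frac{E_{j-1}^2}{cn}.$$
Thus $1/E_j\ge1/E_{j-1}+1/(cn)\ge j/(cn)$.

*Step 3: the case $\mathbb E[Q\chi]>cn$.* Give each of the $j$ points the positive weight $w(y)=1/(j+\|y\|^2)$. By (8) and Bessel's inequality, the squared bias of $\sum_{i\le j}w(y_i)y_i$ about $e_0$ is
$$\|\mathbb E(1-jw)y\|^2\le\mathbb E(1-jw)^2.$$
Its total variance is at most $j\,\mathbb E[w^2Q]$. Adding the two gives $E_j\le\mathbb E[Q/(j+Q)]$.

For $x\ge0$, the concave function $x/(1+x)$ lies below its tangents $x$ and $(c^2+x)/(1+c)^2$. Apply these at $x=Q/j$, with weights $1-\chi$ and $\chi$. By (10) and the case assumption,
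$$E_j\le\frac{c^2\,\mathbb E\chi}{(1+c)^2}+\frac nj-\Big(1-\frac1{(1+c)^2}\Big)\frac{\mathbb E[Q\chi]}j\le\frac nj\Big(\frac c{1+c}+1-c\Big)=\frac{cn}j.\qquad\square$$

### B.2 Proof of Theorem 1

Put $t=\|z\|$ and $s=\|h(z)\|=\min(t,k/t)$. By Lemmas 1 and 2, averaging the RISE correction over $K$ gives the bounded Lipschitz field
$$\bar h(z)=\mathbb E[\Pi_Kh(z)\mid z]=-A(s)\,z/t.$$
Gaussian integration by parts and Lemma 2(i) yield
$$\mathbb E\|\zeta+\Pi_Kh(z)\|^2-J\le\mathbb E\big[2\operatorname{div}\bar h(z)+a(s)s^2\big].\tag{11}$$
Almost everywhere,
$$\operatorname{div}\bar h=-A'(s)\frac{ds}{dt}-(J-1)\frac{A(s)}t.$$

If $t^2>k$, then $s=k/t$ and $ds/dt=-s/t$. Since $sA'(s)\le A(s)$, we get $\operatorname{div}\bar h\le-kA(s)/t=-a(s)s^2$. The integrand in (11) is then at most $-a(s)k^2/t^2$.

If $t^2<k$, then $s=t$. Since $A'\ge0$, the integrand is at most $-a(s)(2J-2-t^2)\le-a(s)J$.

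By Lemma 2(iii), both bounds are at most $-a_0k^2/(t^2+k)$. Jensen's inequality and $\mathbb Et^2=J+L_M(\tilde\theta,\theta)$ prove the first claim.

For the converse, let $\mu\sim\mathcal N(0,rI)$. The data are equivalent to $z$ and the residuals, and the residuals are independent of $(\zeta,\mu)$. Given the data, therefore, $\zeta\sim\mathcal N(z/(1+r),\rho I)$. A reweighting has whitened error $\zeta+x$, where $x\in K$ is determined by the data. Hence
$$\mathbb E\,L_M(\delta,\theta)\ge\rho J+\mathbb E\operatorname{dist}^2\Big(-\frac z{1+r},K\Big).\tag{12}$$
Replacing $K$ by its span bounds the last term below by $(J-\min(N-1,J))/(1+r)$. □

### B.3 Proof of Theorem 2

*(a)* Write $h=h(z)$ and $s^2=1/(1+r)$. In probability, $\|z\|^2/J\to1+r$ and $\zeta^\top z/J\to1$. Consequently
$$\|h\|^2/J\to s^2,\qquad(\zeta+h)^\top h/J\to0,\qquad\|\zeta+h\|^2/J\to\rho.$$
Each quantity is bounded by a constant multiple of $1+\|\zeta\|^2/J$, so the limits also hold in $L^1$. This proves the claim for NISE.

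By Lemma 2(i), $\mathbb E[h-\Pi_Kh\mid z]=(1-a(\|h\|))h$. Expanding the square gives
$$\mathbb E\|\zeta+\Pi_Kh\|^2=\mathbb E\|\zeta+h\|^2+\mathbb E\operatorname{dist}^2(h,K)-2\,\mathbb E\big[(1-a(\|h\|))(\zeta+h)^\top h\big].$$
The last term is $o(J)$ because $0\le a\le1$. Since $\operatorname{dist}^2(h,K)\le J$, Lemma 3 shows that the middle term is $J\Delta(s)^2+o(J)$. The limit is $\rho+\Delta(s)^2=R(\alpha,r)$.

*(b)* As a limit of distances to sets containing $0$, the function $\Delta$ is $1$-Lipschitz and satisfies $0\le\Delta(s)\le s$. So $s-\Delta$ and $s+\Delta$ are nonnegative and nondecreasing in $s$. It follows that
$$R=1-(s-\Delta)(s+\Delta)$$
is continuous and nondecreasing in $r$. Applying (a) along subsequences shows that the normalized maximum risk of RISE over $\|\mu\|^2\le rJ$ tends to $R(\alpha,r)$.

For the lower bound with $r>0$, use the prior $\mathcal N(0,r'I)$ for $\mu$, where $r'<r$. By (12), Lemma 3 and Fatou's lemma, every reweighting has average risk at least $JR(\alpha,r')-o(J)$, uniformly over reweightings.

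The loss of any reweighting is at most $N\sum_n\|\omega_n\|^2$. This bound is independent of $\mu$ and has mean $N^2J$. The event $\|\mu\|^2>rJ$ has exponentially small probability, so it contributes $o(1)$ to the average risk. Letting $r'\uparrow r$ completes the bound. For $r=0$, apply (12) directly.

*(c)* The function $\kappa-\rho m_1(\kappa)$ has derivative at least $1-\rho>0$ and is nonpositive at $0$. It therefore has a unique zero $\kappa_r\ge0$. Since $m_1(\kappa)=\kappa+\mathbb E(g-\kappa)_+$, this zero is the solution in (5).

By (6), the left side of (3) equals $\Phi(\kappa_r)$ at $\kappa_r$. That side is increasing, so $\kappa\le\kappa_r$ exactly when $1/\alpha\le\Phi(\kappa_r)$. Finally, $\kappa/\mathbb E(g-\kappa)_+$ increases from $0$ to $\infty$ on $[0,\infty)$, so $\kappa_r$ increases from $0$ to $\infty$ with $r$. □

### B.4 Proof of Theorem 3

*(a)* Use the Mahalanobis inner product, and put $p=\Pi_{\mathcal H}\delta$ and $q=\Pi_{\mathcal H}\theta$. Since $\langle p-\delta,p-q\rangle\le0$,
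$$\begin{aligned}\|p-\theta\|^2-\|\delta-\theta\|^2&=2\langle p-\delta,p-\theta\rangle-\|p-\delta\|^2\\&\le2\langle p-\delta,q-\theta\rangle-\|p-\delta\|^2\le\|q-\theta\|^2.\end{aligned}$$
Take expectations. Equality for $\delta\equiv\theta$ is the definition of the floor.

*(b)* Let $d$ be the distance from $0$ to the convex hull of $\omega_1,\dots,\omega_N$, or to their affine hull. The corresponding floor is $N\,\mathbb Ed^2$.

Let $D$ be the squared distance from $e_0$ to the cone of the lifted points, or to their span, respectively. Grouping linear combinations by the sum $t$ of their coefficients gives
$$D=\min_t\{(1-t)^2+t^2d^2\}=\frac{d^2}{1+d^2}.$$
Here the minimizing $t$ is positive, and combinations with $t=0$ have squared distance at least one. In particular, $d^2\le D+d^4$.

The hull contains the averages of two disjoint blocks of $\lfloor N/2\rfloor$ points. So $d^4$ is at most the product of their squared norms, and independence gives
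$$\mathbb Ed^4\le\big(J/\lfloor N/2\rfloor\big)^2\le9J^2/N^2.$$
Lemmas 5 and 4 bound $\mathbb ED$ in the two cases, which proves both inequalities.

*(c)* Here $\theta_i=1/N$ and $\Sigma_Y\preceq I/N$, so $L_M(\delta,\theta)\ge N^2\|\delta-\theta\|^2$. Every $\delta\in\mathcal A$ assigns price zero to a contract that pays on no simulated path. Its loss is therefore at least the number of such contracts, whose mean is $J(1-1/N)^N$.

With $\tilde\theta=\theta$, we have $W=\|\zeta\|^2$, and the loss of NISE is $(1-k/W)_+^2W\le(W-k)^2/k$. Expanding $\|\zeta\|^2$ gives
$$\mathbb EW=J,\qquad\operatorname{Var}W=2J(1-1/N)+\operatorname{Var}(\|\omega_1\|^2)/N.$$
The payoff vector has $J+1$ possible values, each with probability $p_i\ge1/N$, and $\|\omega_1\|^2=1/p_i-1$ on the $i$th. Hence $\mathbb E\|\omega_1\|^4\le\sum_i1/p_i\le(J+1)N$, and so $\operatorname{Var}W\le3J+1$. The risk of NISE is at most $(3J+5)/(J-2)\le14$. □
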